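# Sharp Limits on the Long-Range Sensitivity of Hamiltonian Deep Graph Networks at Rest on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Port-Hamiltonian Deep Graph Networks (PH-DGN) conserve energy in order to carry information far, yet the sensitivity between distinct nodes has only been bounded from above. We determine how strong a lower bound can be. We study the conservative, weight-shared model on the infinite line, at a constant equilibrium input. For tanh such an input exists for all weights, so every guarantee that is uniform over inputs and graph sizes must hold there. At width $d$, the sensitivity at distance $r$ is at most $O(d^3r^{-1/(2d+1)})$ times the norm of the full Jacobian. This holds for all weights and depths, in continuous time and for Symplectic Euler with a small step. The exponent is attained whenever $4$ divides $d$. In the same setting, with no restriction on the size of the weights, width $\Theta(\log r/\log\log r)$ is necessary and sufficient to reach any fixed relative sensitivity below $1/2$ at distance $r$.

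## 1 Introduction

Many deep graph networks are built by discretizing a differential equation on the graph. One motivation is over-squashing, the loss of influence between distant nodes (Alon & Yahav, 2021; Di Giovanni et al., 2023). Heilig et al. (2025) proposed PH-DGN, whose conservative part is a Hamiltonian flow. They prove that it conserves energy and show experimentally that it transfers labels along lines and rings.

Their theory leaves the transfer itself open. Its lower bound compares a node with its own past, and its estimate for two different nodes is an upper bound. The natural improvement would be a cross-node lower bound that does not decay with distance, holds for all inputs and graph sizes, and is not bought with an exploding Jacobian.

We show that no fixed width admits this improvement, and we find the best possible substitute. The obstruction is dispersion. To arrive together, the frequencies in a signal must travel at one speed, and the form of the PH-DGN Hamiltonian limits how closely $d$ channels can equalize their speeds.

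Our main results concern the conservative, weight-shared model on the line, at a constant equilibrium input.

(i) Relative to the full Jacobian, the sensitivity at distance $r$ is $O(d^3r^{-1/(2d+1)})$, in continuous time or with a small step. The constant is absolute.

(ii) For every $d$ divisible by $4$, one fixed tanh network attains this exponent in time linear in $r$.

(iii) A tanh network of width $O(\log r/\log\log r)$, with large weights that depend on $r$, moves a signal by $r$ hops almost without loss. By (i), this width is optimal up to a constant factor.

(iv) We extend (i) and (ii) to finite rings at linear depth, extend the constructions to bounded inputs, and show that a restriction on the step is needed.

## 2 The Range of a Conservative PH-DGN

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

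**Conservative dynamics on the line.** Each node $u\in\mathbb Z$ has a state $x_u=(p_u,q_u)\in\mathbb R^d$, where the *width* $d$ is even. The model of Heilig et al. (2025) without driving forces is

$$
\dot x_u=J\nabla_{x_u}H,\qquad H=\sum_u\mathbf 1^\top\tilde\sigma\big(Wx_u+V(x_{u-1}+x_{u+1})+b\big),\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.\tag{1}
$$

The activation $\sigma=\tilde\sigma'$ is $C^1$ and non-decreasing. The sum is formal, but each gradient has finitely many terms. On the line, GCN aggregation is a reparametrization of $W$ and $V$, so (1) covers both aggregations used in that paper.

The discrete model has block-diagonal $W,V$ and applies $L$ Symplectic Euler layers: $p\leftarrow p-\epsilon\nabla_qH$, then $q\leftarrow q+\epsilon\nabla_pH$. In that case we put $T=L\epsilon$.

**Sensitivity at rest.** A *rest input* is a constant input $x_u\equiv x^*$ at which the gradients in (1) vanish. For $\sigma=\tanh$ one always exists, because $\mathbf 1^\top\log\cosh z$ attains its minimum on the affine space $\{(W+2V)x+b\}$. If $b=0$, we may take $x^*=0$.

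Let $\Psi$ be the Jacobian of the whole network at a rest input, as an operator on $\ell^2$, and let $\Psi_r=\partial x_{u+r}(T)/\partial x_u(0)$. With $z^*=(W+2V)x^*+b$, define

$$
K(\lambda)=\operatorname{diag}(\sigma'(z^*))^{1/2}(W+2\lambda V),\qquad S=K^\top K,\qquad \Lambda=\max_{-1\le\lambda\le1}\|S(\lambda)\|.
$$

Linearizing (1) and taking Fourier series gives

$$
\Psi_r=\frac1\pi\int_{-\pi/2}^{\pi/2}\widehat\Psi(\sin k)\cos\big(r(\tfrac\pi2-k)\big)\,dk,\qquad \|\Psi\|=\max_{-1\le\lambda\le1}\|\widehat\Psi(\lambda)\|.\tag{2}
$$

In continuous time $\widehat\Psi=e^{TJS}$. In the discrete model $S=\operatorname{diag}(S_p,S_q)$ and

$$
\widehat\Psi=\begin{pmatrix}I&-\epsilon S_q\\ \epsilon S_p&I-\epsilon^2S_pS_q\end{pmatrix}^{L}.\tag{3}
$$

In both cases $\det\widehat\Psi=1$, so $\|\Psi\|\ge1$. The quantities in (2) are the limits of their counterparts on growing rings. A guarantee valid for all inputs and all graph sizes must therefore hold for them.

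We also follow a single channel, with an arbitrary encoder direction $\eta\in\mathbb R^d$ and readout $\xi\in\mathbb R^d$. Its response is $s_j=\xi^\top\Psi_j\eta$, and its filter is $f=\xi^\top\widehat\Psi\eta$.

**Every fixed width disperses.** The first result needs no assumption on the size or conditioning of the weights.

**Theorem 2.1.** *Consider (1) at a rest input, with any weights and any $T>0$, either in continuous time or under Symplectic Euler with $\epsilon\Lambda\le1/8$. There is an absolute constant $C$ such that, for all $r\ge1$ and all $\xi,\eta$,*

$$
|s_r|\le\gamma\max_{[-1,1]}|f|\qquad\text{and}\qquad s_r^2\le\gamma\sum_{j\in\mathbb Z}s_j^2,\qquad\text{where }\gamma=Cd^3r^{-1/(2d+1)}.
$$

*In particular, $\|\Psi_r\|\le\gamma\|\Psi\|$.*

The proof is in Appendix A.1. At fixed width, either the sensitivity vanishes with distance or the Jacobian explodes, even if the weights are retrained for each distance.

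The mechanism is as follows. The frequencies of the network are the eigenvalues $\omega(\lambda)$ of

$$
\mathcal H(\lambda)=-iK(\lambda)JK(\lambda)^\top,\tag{4}
$$

a quadratic polynomial in $\lambda$ with Hermitian coefficients. Transport at a single speed requires $T\omega(\lambda)\approx r\arcsin\lambda+\text{const}$. The matrix of divided differences of $\arcsin$ at distinct points is always positive definite. For an eigenvalue of (4), we show that this matrix is never positive definite at $d+1$ points.

**The exponent is attained.** The next network has block-diagonal weights, as in the implemented model.

**Theorem 2.2.** *Let $4$ divide $d$, let $\sigma=\tanh$ and $b=0$, and consider (1) in continuous time at the zero input. There are block-diagonal $W,V$ and constants $\Gamma,v,c_d>0$, depending only on $d$, with the following properties. First, $\|\Psi\|\le\Gamma$ at all times. Second, for every large $r$ there is a time $T$ with $|T-r/v|\le\sqrt r$ at which*

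$$
\|\Psi_r\|\ge c_d\,r^{-1/(2d+1)}.
$$

The proof is in Appendix A.2.

**Range grows super-exponentially with width.** Theorem 2.1 leaves room for almost lossless transport up to distance $d^{O(d)}$. Distances $d^{\Omega(d)}$ can in fact be reached.

**Theorem 2.3.** *Let $\sigma=\tanh$ and $b=0$, and consider (1) in continuous time at the zero input. For every large $r$ there are block-diagonal weights of width $O(\log r/\log\log r)$ for which $\Psi$ is orthogonal at $T=1$ and, with $\xi=\eta=e_1$,*

$$
\sum_{j\in\mathbb Z}\big(s_j-\tfrac12\mathbf 1_{|j|=r}\big)^2=o(1)\qquad(r\to\infty).
$$

The proof is in Appendix A.3. Since $s_j=s_{-j}$ for every network, an equal split between $\pm r$ is the most focused response possible.

Let $\mathcal S(d,r)$ be the supremum of $\|\Psi_r\|/\|\Psi\|$ over all continuous-time tanh networks (1) of width $d$, all times and all rest inputs.

**Corollary 2.4.** *If $4$ divides $d$, then $\mathcal S(d,r)=\Theta_d(r^{-1/(2d+1)})$ as $r\to\infty$. For each fixed $a\in(0,1/2)$, the least width with $\mathcal S(d,r)\ge a$ is $\Theta(\log r/\log\log r)$.*

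Only the necessity of this width needs a comment. Theorem 2.1 gives $\log r\le(2d+1)\log(Cd^3/a)$, which forces $d=\Omega(\log r/\log\log r)$.

## 3 Extensions and Examples

### 3.1 Finite Rings

**Setup.** Consider a ring with $n\ge\max(2r,3)$ nodes, under the hypotheses of Theorem 2.1. Its sensitivity at distance $r$ is $\sum_{j}\Psi_{r+jn}$.

**Results.** Expand $\widehat\Psi$ in powers of $S$. The terms of order $l$ have degree at most $2l$ in $\lambda$ and total norm at most $(2\Lambda T)^l/l!$. Hence $\|\Psi_j\|\le2^{1-|j|/2}$ for $|j|\ge8e\Lambda T$. Applying Theorem 2.1 to the remaining terms gives

$$
\Big\|\sum_j\Psi_{r+jn}\Big\|\le C\Big(1+\frac{\Lambda T}{n}\Big)d^3r^{-1/(2d+1)}\|\Psi\|,
$$

where $\|\Psi\|$ is still the norm in (2). So the bound persists when $\Lambda T=O(n)$. By the same tail estimate, Theorem 2.2 holds on every ring with $n\ge C_dr$ nodes, for a suitable $C_d$.

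We claim nothing about finite graphs at arbitrarily large times. There, recurrences can produce almost perfect transfer (Godsil et al., 2012).

### 3.2 Inputs Away from Rest

**Setup.** Let $\sigma=\tanh$ and $b=0$, and let $F$ be the time-$T$ flow. Replacing $(W,V,T)$ by $(\alpha W,\alpha V,T/\alpha^2)$ gives the map $x\mapsto F(\alpha x)/\alpha$, whose Jacobian is $DF(\alpha x)$.

**Results.** If all entries of $x$ lie in $[-1,1]$, Grönwall's inequality keeps all entries of the trajectory from $\alpha x$ of size $O(\alpha)$ on $[0,T]$. The Hessian along it therefore converges in operator norm to the Hessian at rest. Hence $DF(\alpha x)\to\Psi$ as $\alpha\to0$, uniformly in $x$.

For each $r$, both constructions thus hold simultaneously for all such inputs after rescaling, up to an arbitrarily small error. At rest they also carry over to Symplectic Euler with a small enough step, since (3) converges to $e^{TJS}$ uniformly on $[-1,1]$.

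### 3.3 Large Steps

**Setup.** Take $d=2$, $\sigma=\tanh$, $W=\operatorname{diag}(1,0)$, $V=\operatorname{diag}(0,1)$, $b=0$ and $\epsilon=1$, so that $\epsilon\Lambda=4$. Let $\xi=(1,0)$ and $\eta=(1,\frac12)$.

**Results.** At $\lambda=\sin k$, one layer has determinant $1$ and trace $2\cos2k$. The filters at depths $0$ and $1$ are $1$ and $\cos2k$. By Cayley–Hamilton, the filter at depth $L$ is $\cos2Lk$, so $|s_{\pm2L}|=1/2$ for all $L\ge1$.

The step restriction in Theorem 2.1 therefore cannot be dropped. This example is the classical exactness of the leapfrog scheme at Courant number one.

## 4 Related works

**Non-dissipative graph networks.** Galimberti et al. (2023) proved that the full Jacobian of a Hamiltonian network has norm at least one, and Hoang et al. (2025) use this bound for graph simulators. Heilig et al. (2025, Theorem 2.3) state it for a single diagonal block. We do not rely on that version, which fails for $d=2$, $W=0$, $V=I$, $b=0$: there (2) gives the Bessel value $\|\Psi_0\|=|J_0(2T)|$ for tanh at the zero input.

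Sensitivity analyses are also available for antisymmetric networks (Gravina et al., 2023; 2025), wave-based networks (Trenta et al., 2025) and state-space networks (Arroyo et al., 2025). Width enters the upper bound of Di Giovanni et al. (2023). Nagar et al. (2026) route signals with the help of positional features, and Bianchi (2026) relates the range of diffusive filters to their depth. To our knowledge, none of these works gives matching bounds on range in terms of width.

**Dispersion and accuracy barriers.** The discrete Schrödinger equation disperses at rate $t^{-1/3}$ (Stefanov & Kevrekidis, 2005), and Damanik et al. (2025) obtain this rate for periodic potentials. Such estimates have constants that depend on the operator. Theorem 2.1 is uniform over a matrix-valued class and allows non-normal propagators.

The principle that stability limits accuracy is classical for difference schemes (Iserles & Strang, 1983), and Zeng (2025) studies it for Hermite-type schemes. Lemma A.1 is a quantitative barrier in that spirit, proved with Löwner's divided-difference matrices (see Donoghue, 1974).

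Our constructions borrow companion linearizations and state-space realizations (Kailath, 1980), the elimination of stiff variables used in perturbation gadgets (Kempe et al., 2006), and the sharing of powers among many polynomials (Paterson & Stockmeyer, 1973).

## 5 Conclusions

At rest on the line, in continuous time or with small steps, a conservative weight-shared PH-DGN of width $d$ has range $d^{\Theta(d)}$. Beyond that range its best relative sensitivity decays polynomially, with exponent exactly $1/(2d+1)$ when $4$ divides $d$. Energy conservation thus gives no distance-free guarantee, but little width is needed to compensate.

The results are asymptotic, and Theorem 2.1 does not constrain the widths and distances of current benchmarks. For $d\equiv2\pmod4$ with $d\ge6$, padding Theorem 2.2 with zero weights only places the exponent between $1/(2d+1)$ and $1/(2d-3)$. We have not bounded the weights in Theorem 2.3. Whether damping and external forces can improve the exponent remains open.

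## A Proofs of the Theorems

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 2.1

We first show that the frequencies which arrive together occupy a short interval (Lemmas A.1 and A.2). We then show that the remaining frequencies cancel (Lemma A.3). Write $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$.

**Lemma A.1.** *Let $H_0,H_1,H_2$ be Hermitian $d\times d$ matrices. Let $\omega$ be a $C^1$ eigenvalue of $H_0+\lambda H_1+\lambda^2H_2$ on an interval $I$, with a $C^1$ unit eigenvector. Suppose that*

$$
h[x,y]=\int\frac{d\nu(t)}{(t-x)(t-y)}\qquad(x,y\in I),
$$

*where $\nu$ is a positive measure supported off $I$. Suppose also that $\nu$ has density at least $\nu_0$ on an interval $I'$ of length $\delta$, and that $\operatorname{diam}(I\cup I')\le4\delta$. Then*

$$
\sup_I|\omega'-h'|\ge\frac{\nu_0}{\delta}\Big(\frac{c|I|}{\delta}\Big)^{2d}.
$$

*Proof.* Choose $\lambda_0,\dots,\lambda_d\in I$ with spacing $|I|/(2d)$, and let $v_i$ be the eigenvectors there. Then

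$$
\omega[\lambda_i,\lambda_j]\,v_i^*v_j=v_i^*\big(H_1+(\lambda_i+\lambda_j)H_2\big)v_j.
$$

For $i\ne j$ this follows by subtracting the two eigenvalue equations, and for $i=j$ by differentiating.

The $d+1$ vectors $v_i\in\mathbb C^d$ are linearly dependent. So there are multiples $w_i$ of $v_i$ with $\sum w_i=0$ and $\sum\|w_i\|^2=1$. The identity above gives $\sum_{i,j}\omega[\lambda_i,\lambda_j]w_i^*w_j=0$. By the mean value theorem,

$$
\int\Big\|\sum_i\frac{w_i}{t-\lambda_i}\Big\|^2d\nu(t)=\sum_{i,j}(h-\omega)[\lambda_i,\lambda_j]\,w_i^*w_j\le(d+1)\sup_I|\omega'-h'|.\tag{5}
$$

Write $\sum_iw_i/(t-\lambda_i)=P(t)/\prod_j(t-\lambda_j)$, where $P$ is a vector polynomial of degree at most $d$. For an index with $\|w_i\|^2\ge1/(d+1)$,

$$
\|P(\lambda_i)\|=\|w_i\|\,i!\,(d-i)!\Big(\frac{|I|}{2d}\Big)^d\ge\frac{(|I|/4e)^d}{\sqrt{d+1}}.
$$

Expanding $P$ in the Legendre polynomials of $I'$ gives $\|P(\lambda_i)\|^2\le C^d\delta^{-1}\int_{I'}\|P\|^2$. The left side of (5) is at least $\nu_0(4\delta)^{-2d-2}\int_{I'}\|P\|^2$, and the claim follows. ∎

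Let $E(\lambda)$ denote $JS(\lambda)$ in continuous time, and the one-layer matrix of (3) in discrete time. Its entries have degree at most $4$.

The matrices $JK^\top K$ and $KJK^\top$ have the same characteristic polynomial. In discrete time, $\det(\zeta-E)=\det\big((\zeta-1)^2+\epsilon^2\zeta S_pS_q\big)$. So the eigenvalues of $E$ are

$$
\zeta=i\omega\qquad\text{or}\qquad\zeta=e^{2i\arcsin(\epsilon\omega/2)},
$$

respectively, where $\omega$ runs over the eigenvalues of (4). With $\lambda=\sin k$, the corresponding *phase* is

$$
\phi(k)=T\omega-rk\qquad\text{or}\qquad\phi(k)=2L\arcsin(\epsilon\omega/2)-rk.
$$

**Lemma A.2.** *Under the hypotheses of Theorem 2.1, let $\omega$ be an analytic eigenvalue of constant multiplicity on a $k$-interval in $(-\pi/2,\pi/2)$ of length $\ell$. If $|\phi'|<R$ on this interval, then $\ell\le C(R/r)^{1/(2d)}$.*

*Proof.* We may assume $R\le r/2$. Let $k_0$ be the midpoint of the interval.

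We use the following case of the Nevanlinna representation (Donoghue, 1974, Ch. II). Let $h$ be a holomorphic self-map of the upper half-plane that is continuous up to the real axis, real on $(-1,1)$, and $o(|\lambda|)$ at infinity. Then $h$ has the form required by Lemma A.1 on $(-1,1)$, with $d\nu=\pi^{-1}\operatorname{Im}h(t)\,dt$.

We claim that there is such an $h$ with

$$
\operatorname{Im}h(t)\ge\tfrac r2\operatorname{arccosh}|t|\quad(|t|>1),\qquad\Big|\frac{d}{dk}(T\omega-h)\Big|\le2R\ \text{ on the interval}.\tag{6}
$$

In continuous time, take $h=r\arcsin\lambda$.

In discrete time, put $\vartheta(k)=\arcsin(\epsilon\omega/2)$ and $\alpha=r/(2L)$. Then $|\vartheta'-\alpha|<\alpha R/r\le\alpha/2$. Since $K'=(K(1)-K(-1))/2$, we have $|\omega|\le\Lambda$ and $|d\omega/d\lambda|\le2\Lambda$. Hence $|\vartheta|\le0.07$, $|\vartheta'|\le0.13$ and $\alpha\le0.26$.

Choose $\beta$ with $\alpha k_0+\beta=\vartheta(k_0)$. Then $|\alpha k+\beta|<1$ for all $|k|\le\pi/2$. Take $h=2L\sin(\alpha\arcsin\lambda+\beta)$, which grows like $|\lambda|^\alpha$. The identity $\operatorname{Im}\sin(x+iy)=\cos x\sinh y$ shows that $h$ preserves the upper half-plane, and it gives the first part of (6). The second part follows from $T\omega=2L\sin\vartheta$ and $|\vartheta-\alpha k-\beta|\le\pi\alpha R/r$.

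Now suppose $k_0\ge0$; the other case is symmetric. Put $y=\pi/2-k_0\ge\ell/2$. On the middle half of the interval, $\cos k\ge cy$. The image $I$ of this half under $\sin$ lies in $[1-\frac98y^2,1)$ and has length at least $c\ell y$. On $I'=[1+y^2,1+2y^2]$, the density of $\nu$ is at least $cry$. Lemma A.1, applied to $T\mathcal H$ with $\delta=y^2$, gives

$$
\frac{CR}{y}\ge\frac{cr}{y}\Big(\frac{c\ell}{y}\Big)^{2d}.
$$

Since $y\le\pi/2$, the lemma follows. ∎

The matrix $E$ need not be normal, so its individual modes can be much larger than their sum. We therefore integrate by parts against a differential equation satisfied by the sum.

Call a holomorphic function *$D$-tame* if it is constant, or if it has no zeros and takes each value at most $D$ times. If $g$ is $D$-tame on the disc of radius $\delta$ about $k$, then (Hayman, 1994, Theorem 5.1)

$$
|g'(k)|\le4D|g(k)|/\delta.\tag{7}
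$$

**Lemma A.3.** *Let $I=(a,b)$, $\delta(k)=\min(k-a,b-k)$, $D\ge1$ and $R>0$. Let $g_1,\dots,g_n$, with $1\le n\le d$, be $D$-tame on the strip $\operatorname{Re}k\in I$, and suppose $|g_l(k)|\ge R-4D/\delta(k)$ on $I$. If a smooth bounded function $F$ satisfies $(\partial-g_n)\cdots(\partial-g_1)F=0$ on $I$, then there is a function $\tau$ with*

$$
\int_IF=\int_IF\tau,\qquad|\tau|\le2,\qquad\int_I|\tau|\le C^dD/R.
$$

*Proof.* Put $\rho=400d^316^dD/R$. If $|I|\le4\rho$, take $\tau=1$. Otherwise let $I'=[a+\rho,b-\rho]$, on which $|g_l|\ge R/2$. Define

$$
\chi(k)=\big[(1-e^{-(k-a-\rho)/\rho})(1-e^{-(b-\rho-k)/\rho})\big]^{2n},\qquad
\mathcal Eh=h-(\partial+g_1)\cdots(\partial+g_n)\frac{h}{g_1\cdots g_n}.
$$

If $h$ vanishes to order $n$ at both ends of $I'$, integration by parts gives $\int_{I'}Fh=\int_{I'}F\,\mathcal Eh$. This applies to $\chi$ and then to $\mathcal E\chi$. So the required identity holds with $\tau=1-\chi+\mathcal E^2\chi$ on $I'$ and $\tau=1$ elsewhere.

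To bound $\mathcal E^2\chi$, fix $k\in I'$ and put $\delta=\delta(k)$ and $t=\delta/(16nD)$. By (7), on the disc of radius $t$ about $k$, each $|g_l|$ stays within a factor $e^{1/(2n)}$ of $|g_l(k)|$.

Expand the product in $\mathcal E$ by choosing either $\partial$ or $g_l$ in each factor. The term with no derivative cancels $h$. Bound each derivative by Cauchy's estimate, shrinking the disc by $t/(2n)$. A term with $j$ derivatives is then at most $e\beta^j\sup|h|$, where $\beta=4n/(tR)$. Since $n\beta\le1$, one application of $\mathcal E$ shrinks the radius by at most $t/2$ and multiplies the supremum by at most

$$
e\big((1+\beta)^n-1\big)\le2en\beta\le16^{-d}\rho/\delta.
$$

On the strip $|\chi|\le256^d$, so $|\mathcal E^2\chi(k)|\le(\rho/\delta)^2$. Also $0\le\chi\le1$ on $I'$ and $\int_{I'}(1-\chi)\le4n\rho$. Therefore $|\tau|\le2$ and $\int_I|\tau|\le(4n+4)\rho$. ∎

*Proof of Theorem 2.1.* Put $F(k)=f(\sin k)e^{-irk}$, which we may assume is not identically zero. By (2),

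$$
|s_r|\le\frac1\pi\Big|\int_{-\pi/2}^{\pi/2}F\Big|.
$$

Fix a threshold $R>0$, to be chosen at the end. Let $Q(\lambda,\zeta)$ be the square-free part of $\det(\zeta-E(\lambda))$, monic in $\zeta$. Its roots $\zeta_j$ are $O(|\lambda|^4)$ at infinity. So $Q$ has total degree at most $4d$, and its discriminant has degree at most $4d^2$. Put $z=e^{ik}$, so that $\lambda=(z-z^{-1})/(2i)$. Primes now denote $d/dk$.

*Step 1: resonant intervals.* Between real zeros of the discriminant, the eigenvalues are analytic and have constant multiplicity. The derivative of the $j$-th phase is

$$
\phi_j'=-iT\zeta_j'-r\qquad\text{or}\qquad\phi_j'=-iL\zeta_j'/\zeta_j-r,\qquad\text{where }\zeta_j'=-\cos k\,Q_\lambda/Q_\zeta.\tag{8}
$$

After clearing denominators, $Q=0$ and $\phi'=\pm R$ are polynomial equations of degree $O(d)$ in $(z,\zeta)$. By Bézout's theorem they have $O(d^2)$ isolated common solutions.

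Cut $(-\pi/2,\pi/2)$ at the corresponding real values of $k$ and at the zeros of the discriminant. On each of the $O(d^2)$ resulting intervals, each $j$ has either $|\phi_j'|<R$ throughout or $|\phi_j'|\ge R$ throughout. Call an interval *resonant* if the first case occurs for some $j$. By Lemma A.2, the resonant intervals have total length at most $Cd^2(R/r)^{1/(2d)}$.

*Step 2: a differential equation for $F$.* Let $X$ be the compact Riemann surface of the splitting field of $Q$ over $\mathbb C(z)$. It covers the $z$-sphere with $N\le d!$ sheets. For a meromorphic function $g$ on $X$, let $\deg g$ be its number of poles, counted with multiplicity. This degree is subadditive under sums, products and quotients.

We have $\deg\lambda=2N$ and $\deg\zeta_j\le8N$. There are at most $8d^2$ branch values other than $0$ and $\infty$, so $dz/z$ has at most $8d^2N$ zeros. Since $g'=i\,dg/(dz/z)$,

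$$
\deg g'\le2\deg g+8d^2N.
$$

In particular, (8) gives $\deg\phi_j'=O(d^2N)$.

Let $G(\zeta)$ be $e^{T\zeta}$ or $\zeta^L$, so that $\widehat\Psi=G(E)$. The residue formula for $G(E)$ gives

$$
F=\sum_ja_je^{i\phi_j},\qquad a_j=G(\zeta_j)^{-1}\operatorname{Res}_{\zeta=\zeta_j}\big[G(\zeta)\,\xi^\top(\zeta-E)^{-1}\eta\big].
$$

By Cramer's rule and the Leibniz rule, $a_j$ is a polynomial of degree $O(d)$ in $\lambda$, $\zeta_j$, the functions $(\zeta_j-\zeta_l)^{-1}$ and, in discrete time, $\zeta_j^{-1}$. The degrees of these functions sum to $O(dN)$. Hence $a_j$ is meromorphic on $X$, of degree $O(d^2N)$.

Let $D_0=O(d^2N)$ be a common bound for $8d^2N$ and the degrees of all $a_j$ and $\phi_j'$. Pick an amplitude $\alpha_1=a_j\not\equiv0$ and put $g_1=\alpha_1'/\alpha_1+i\phi_j'$, which has degree at most $5D_0$. Applying $\partial-g_1$ removes the $j$-th term of $F$. It replaces each other amplitude by $a_l'+(i\phi_l'-g_1)a_l$, which has degree at most $10D_0$.

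Repeat this until no term remains. We obtain

$$
(\partial-g_n)\cdots(\partial-g_1)F=0,\qquad g_l=\alpha_l'/\alpha_l+i\phi'_{j_l},\qquad n\le d,
$$

where all $\alpha_l$ and $g_l$ have degree at most $D=10^dD_0\le C^dd!$.

*Step 3: the remaining intervals.* Consider the values $z\ne0,\infty$ at which the discriminant vanishes, or above which some $\alpha_l$ or $g_l$ has a pole or an isolated zero. Cut the non-resonant intervals further at the arguments of these values. This leaves $O(dD)$ pieces.

The vertical strip over each piece lifts injectively to $X$, and all $\alpha_l$ and $g_l$ are $D$-tame on it. Applying (7) to $\alpha_l$ gives $|g_l(k)|\ge R-4D/\delta(k)$ on the piece. So Lemma A.3 applies to every piece.

Set $\tau=1$ on the resonant intervals. Altogether $\int F=\int F\tau$, with $|\tau|\le2$ and

$$
\int|\tau|\le Cd^2(R/r)^{1/(2d)}+\frac{(C_1d)^{2d}}{R}
$$

for an absolute constant $C_1$. The choice $R=(C_1d)^{2d}r^{1/(2d+1)}$ makes the right side $O(d^3r^{-1/(2d+1)})$. This proves the first inequality.

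For the second, use Cauchy–Schwarz, the bound $\int|\tau|^2\le2\int|\tau|$, and Parseval's identity $\frac1\pi\int|F|^2=\sum_js_j^2$. Finally, maximizing the first inequality over unit vectors $\xi,\eta$ gives $\|\Psi_r\|\le\gamma\|\Psi\|$. ∎

### A.2 Proof of Theorem 2.2

We construct a frequency that agrees with $3+v(k-k_0)$ through order $2d$. Put $m=d/4$. Constants in this subsection may depend on $d$.

Let $\theta=(B_p,B_q)$ range over pairs of real $2\times2$ matrix polynomials of degree at most $m$ in a variable $\mu$. The *jet* of a function is the list of its Taylor coefficients of orders $0,\dots,2d$ at $\mu=0$.

**Lemma A.4.** *There is a pair $\theta_0$ for which $B_pB_q^\top$ has singular values $3$ and $5$ at $\mu=0$, and the smaller singular value has jet $(3,0,\dots,0,\frac3{32})$. The map from $\theta$ to this jet has surjective derivative at $\theta_0$.*

*Proof.* The matrix $N=\begin{pmatrix}0&-1/5\\1&0\end{pmatrix}$ satisfies $N^2=-I/5$. So $\mathbb R[N]\cong\mathbb C$, and $-N$ has a real invertible square root $Y$. Take $B_p=\operatorname{diag}(5,3)(I+\mu^mY)$ and $B_q^\top=I-\mu^mY$. Then

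$$
B=B_pB_q^\top=\begin{pmatrix}5&-\mu^{2m}\\3\mu^{2m}&3\end{pmatrix},\qquad\det B=15+3\mu^d.
$$

A real $2\times2$ matrix $B$ of positive determinant has singular values $|A_+|\pm|A_-|$, where

$$
A_\pm=\tfrac12\big(B_{11}\pm B_{22}+i(B_{21}\mp B_{12})\big).
$$

Here $A_+=4+2i\mu^{2m}$ and $A_-=1+i\mu^{2m}$. Let $\bar A$ denote the polynomial with conjugated coefficients, and put $P_\pm=A_\pm\bar A_\pm$. The smaller singular value is

$$
\sqrt{P_+}-\sqrt{P_-}=\sqrt{16+4\mu^d}-\sqrt{1+\mu^d}=3+\tfrac3{32}\mu^{2d}+O(\mu^{3d}).
$$

The map $B\mapsto(A_+,A_-)$ is a real-linear bijection. It remains to check that three other maps have surjective derivative.

*From $\theta$ to $B$.* A kernel element $(\delta_p,\delta_q)$ satisfies $B_p^{-1}\delta_p=-\delta_q^\top B_q^{-\top}$. The determinants of $B_p$ and $B_q$ are coprime, because their product has simple zeros. So this rational matrix has no poles. It is bounded at infinity, because the leading coefficients are invertible, and hence it is constant. The rank is therefore at least $8(m+1)-4=4(2m+1)$, the dimension of the target.

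*From $A_\pm$ to $P_\pm$.* If $\delta\bar A+A\bar\delta=0$, coprimality of $A$ and $\bar A$ forces $\delta\in i\mathbb RA$. The rank is $2(2m+1)-1=d+1$, the dimension of the real polynomials of degree at most $d$.

*From $(P_+,P_-)$ to the jet.* Up to the invertible factor $1/(2\sqrt{P_-})$, the derivative sends $(\delta_+,\delta_-)$ to

$$
\delta_+\sqrt{P_-/P_+}-\delta_-=\delta_+\big(\tfrac14+\tfrac3{32}\mu^d+O(\mu^{2d})\big)-\delta_-.
$$

The choice of $\delta_-$ controls orders $0,\dots,d$. The choices $\delta_+=\mu,\dots,\mu^d$ then control orders $d+1,\dots,2d$. ∎

*Proof of Theorem 2.2. Step 1: one-hop weights.* For $B=\sum_{j\le m}B_j\mu^j$, let $\mathsf L_B$ be its block companion matrix of size $2m$. Its first block row is $(B_0,\dots,B_{m-2},B_{m-1}+\mu B_m)$. For $1\le j<m$, block row $j+1$ has $-\mu I$ in column $j$ and $I$ in column $j+1$.

This matrix is affine in $\mu$, and it maps $\mathsf v=(1,\mu,\dots,\mu^{m-1})^\top\otimes I_2$ to the block column $(B;0;\dots;0)$. It is invertible whenever $B$ is, and then the first block column of $\mathsf L_B^{-1}$ is $\mathsf vB^{-1}$.

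Choose a skew-symmetric $m\times m$ matrix $Z$ such that $e_1e_1^\top+Z$ is invertible. A direct sum of blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ works, preceded by a $1\times1$ zero block if $m$ is odd. Then $G=(e_1e_1^\top+Z)\otimes I_2$ satisfies $\mathsf v^\top G\mathsf v=I_2$.

For $\kappa>0$, put

$$
\Theta=\operatorname{diag}(I_2,\kappa I_{2m-2}),\qquad K_p=\Theta^{-1}\mathsf L_{B_p},\qquad K_q=\Theta^{-1}\mathsf L_{B_q}G^{-1}.
$$

The matrix

$$
(K_pK_q^\top)^{-1}=\Theta\,\mathsf L_{B_q}^{-\top}G^\top\mathsf L_{B_p}^{-1}\,\Theta
$$

extends analytically to a neighborhood of $(\mu,\theta,\kappa)=(0,\theta_0,0)$. At $\kappa=0$ it equals $(B_pB_q^\top)^{-1}\oplus0$. Its largest singular value is simple at the base point, so the reciprocal $\omega(\mu;\theta,\kappa)$ of that value is analytic nearby.

For $\kappa>0$ in a small such neighborhood, $\omega$ is the smallest singular value of $K_pK_q^\top$, and all the others exceed $4$.

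*Step 2: matching the arcsine.* Write $\arcsin\lambda=\sum_jb_j(\lambda-\lambda_0)^j$. For $\lambda_0=0$, the even coefficients vanish, the odd ones are positive, and $b_1=1$. We may therefore fix a small $\lambda_0>0$ for which $b_{2d}>0$ and the Taylor polynomial of degree $2d$ has derivative at least $1/2$ on $[-1,1]$. Let $c_0=3/(32b_{2d})$.

By Lemma A.4 and the implicit function theorem, for small $\kappa$ there is $\theta(\kappa)$, tending to $\theta_0$, for which $\omega$ has jet

$$
\big(3,\ c_0b_1\kappa^{2d-1},\ c_0b_2\kappa^{2d-2},\ \dots,\ c_0b_{2d}\big).
$$

Substitute $\mu=\kappa(\lambda-\lambda_0)$ and put $v=c_0\kappa^{2d}$. On $[-1,1]$ we obtain

$$
\omega=3+v\Big[\sum_{j=1}^{2d}b_j(\lambda-\lambda_0)^j+\kappa(\lambda-\lambda_0)^{2d+1}g_\kappa(\lambda)\Big],
$$

where $g_\kappa$ stays bounded in $C^1$ as $\kappa\to0$. Fix $\kappa>0$ so small that $d\omega/d\lambda>0$ on $[-1,1]$. With $k_0=\arcsin\lambda_0$,

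$$
\omega(\sin k)=3+v(k-k_0)+O(|k-k_0|^{2d+1}).\tag{9}
$$

Define the weights by $W+2\lambda V=K(\lambda)=\operatorname{diag}(K_p,K_q)$. The eigenvalues of (4) are the singular values of $K_pK_q^\top$ and their negatives. Since $K$ is invertible on $[-1,1]$, the symbol $\widehat\Psi=K^{-1}e^{iT\mathcal H}K$ is bounded by some $\Gamma$ for all real $T$.

*Step 3: the sensitivity.* Fix a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\varphi(0)=1$, and write $\varphi(x)=\int\check\varphi(t)e^{itx}dt$. Put $T_0=r/v$ and $\ell=c_1r^{-1/(2d+1)}$, with a small constant $c_1<1$. The window

$$
w(k)=\varphi\big((\omega(\sin k)-3)/\ell\big)
$$

is supported in $|k-k_0|\le C\ell$. It has integral at least $c\ell$ and total variation $O(1)$.

No other eigenvalue of (4) comes within $\ell$ of $3$. So (2) gives

$$
\int\check\varphi(t)e^{-3it/\ell}\operatorname{tr}\Psi_r(T_0+t/\ell)\,dt=\frac1{2\pi}\int w(k)e^{iT_0\omega}\big(i^re^{-irk}+i^{-r}e^{irk}\big)\,dk.
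$$

By (9), the phase $T_0\omega-rk$ stays within $O(r\ell^{2d+1})$ of a constant on the window. This deviation is at most $1$ if $c_1$ is small. The first term on the right therefore has modulus at least $c\ell$. The phase $T_0\omega+rk$ has derivative at least $r$ and second derivative $O(r)$, so one integration by parts bounds the second term by $O(1/r)$.

On the left, the range $|t|>\ell\sqrt r$ contributes $O(1/r)$, because $\check\varphi$ is a Schwartz function and $\|\Psi_r\|\le\Gamma$. Hence, for large $r$, some $T$ with $|T-T_0|\le\sqrt r$ satisfies $d\|\Psi_r(T)\|\ge|\operatorname{tr}\Psi_r(T)|\ge c\ell$. ∎

### A.3 Proof of Theorem 2.3

We use $M$ local polynomial approximations of the required phase, each of degree below $M$. They share their powers of $\lambda$, and a rotation selects the appropriate ones at each frequency. The total width is $O(M)$, while the accuracy of each local approximation is $M^{-\Omega(M)}$.

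Say that a real rational matrix has *cost at most $n$* if it can be written as $A+Y^\top\mathsf L(\lambda)^{-1}Z$. Here $A,Y,Z$ are real constant matrices, and $\mathsf L$ is a real affine $n\times n$ matrix function that is invertible on $[-1,1]$.

Transposition preserves cost. Cost is subadditive under sums, by taking direct sums. It is also subadditive under products, because the product of two such matrices equals

$$
A_1A_2+\begin{pmatrix}Y_1^\top&A_1Y_2^\top\end{pmatrix}\begin{pmatrix}\mathsf L_1&-Z_1Y_2^\top\\0&\mathsf L_2\end{pmatrix}^{-1}\begin{pmatrix}Z_1A_2\\Z_2\end{pmatrix}.
$$

A column with entries $P_j/Q$ has cost at most $M$ if all degrees are below $M$ and $Q$ has no zero in $[-1,1]$. To see this, let the first row of $\mathsf L$ hold the coefficients of $Q$, and let its other rows be $e_{j+1}^\top-\lambda e_j^\top$. Then $\mathsf L^{-1}e_1=(1,\lambda,\dots,\lambda^{M-1})^\top/Q$.

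**Lemma A.5.** *Let $G(\lambda)$ be a symmetric $m\times m$ matrix of cost at most $n$, and let $\delta>0$. There is a continuous-time tanh network (1) of width $2(m+2n)$, with $b=0$ and block-diagonal weights, such that the following holds at the zero input and $T=1$. The Jacobian $\Psi$ is orthogonal, and*

$$
\big|\widehat\Psi_{11}-\operatorname{Re}(e^{iG})_{11}\big|\le\delta\quad\text{on }[-1,1].
$$

*Proof.* Averaging the representation of $G$ with its transpose gives $G=G_0-B^\top N^{-1}B$, where

$$
G_0=\tfrac12(A+A^\top),\qquad B=\begin{pmatrix}Z\\Y\end{pmatrix},\qquad N=-2\begin{pmatrix}0&\mathsf L\\\mathsf L^\top&0\end{pmatrix}.
$$

For $t>0$, put

$$
G_t=\begin{pmatrix}G_0&tB^\top\\tB&t^2N\end{pmatrix},\qquad\Pi=\begin{pmatrix}I\\-t^{-1}N^{-1}B\end{pmatrix}.
$$

The matrix $G_t$ is symmetric and affine in $\lambda$, and $G_t\Pi=\begin{pmatrix}G\\0\end{pmatrix}=\Pi G+O(1/t)$. By Duhamel's formula, $\|e^{iG_t}\Pi-\Pi e^{iG}\|=O(1/t)$. So the upper-left block of $e^{iG_t}$ tends to $e^{iG}$, uniformly on $[-1,1]$. Fix $t$ large.

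For $\Omega\in2\pi\mathbb N$, take $K_p=K_q=\sqrt\Omega\,I+G_t/(2\sqrt\Omega)$. Then $S_p=S_q=\Omega I+G_t+O(1/\Omega)$. In the coordinate $p+iq$, the symbol $\widehat\Psi$ acts as the unitary matrix $e^{iS_p}=e^{iG_t}+O(1/\Omega)$. Taking $\Omega$ large proves the lemma. ∎

*Proof of Theorem 2.3.* Let $M=2n+1$ be the least odd integer with $M^{M/5}\ge r$. Then $M=O(\log r/\log\log r)$, and $M\to\infty$ with $r$.

*Step 1: selectors.* Put $\theta=2\arctan\lambda$. For $|j|\le n$, let $\theta_j=2\pi j/M$ and

$$
\psi_j(\lambda)=\frac1M\sum_{|l|\le n}e^{il(\theta-\theta_j)}.
$$

Each $\psi_j$ is a real polynomial of degree at most $M-1$ divided by $(1+\lambda^2)^n$. Parseval's identity gives $\sum_j\psi_j^2=1$.

Call $j$ *near* $\lambda$ if the circular distance from $\theta$ to $\theta_j$ is at most $M^{-1/2}$. The Dirichlet kernel satisfies $|\psi_j|\le\pi/(M\operatorname{dist}(\theta,\theta_j))$, so

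$$
\sum_{j\text{ not near }\lambda}\psi_j^2=O(M^{-1/2}).\tag{10}
$$

*Step 2: local phases.* Put $\lambda_j=\tan(\theta_j/2)$. If $|\lambda_j|<1$, let $P_j$ be the Taylor polynomial of degree $M-1$ of $r\arccos\lambda$ at $\lambda_j$. Otherwise let $P_j=0$.

Suppose that $M$ is large, $|\lambda|\le1-2M^{-1/4}$, and $j$ is near $\lambda$. Then $|\lambda-\lambda_j|\le2M^{-1/2}$ and $|\lambda_j|\le1-M^{-1/4}$. Since $|\arccos|\le\pi$ on the unit disc, Cauchy's estimate gives

$$
|P_j(\lambda)-r\arccos\lambda|\le2\pi r(2M^{-1/4})^M\le2\pi(2M^{-1/20})^M=o(1).\tag{11}
$$

*Step 3: assembly.* Let $P=(P_j)$ and $\psi=(\psi_j)$ be columns, and let $w=(1;-\psi)$. For $\Phi\in2\pi\mathbb N$, define

$$
D=\Phi\operatorname{diag}(-n,\dots,n)+\tfrac12(P\mathbf 1^\top+\mathbf 1P^\top),\qquad U=I-ww^\top,\qquad G=U(0\oplus D)U.
$$

The columns $P$ and $w$ have cost at most $M$. So $D$ and $U$ have cost at most $2M$, and $G$ has cost at most $6M$.

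Since $w^\top w=2$, the matrix $U$ is a reflection, and $Ue_1=(0;\psi)$. Therefore $(e^{iG})_{11}=\psi^\top e^{iD}\psi$.

As $\Phi\to\infty$, the eigenvalues of $D$ are $\Phi j+P_j+O(1/\Phi)$, and its eigenvectors are within $O(1/\Phi)$ of the coordinate vectors. Both estimates are uniform on $[-1,1]$. For large enough $\Phi$, we get

$$
\Big|(e^{iG})_{11}-\sum_j\psi_j^2e^{iP_j}\Big|\le\frac1M.
$$

Apply Lemma A.5 with $\delta=1/M$. The resulting network has width at most $26M+2$ and an orthogonal Jacobian, so its filter $f=\widehat\Psi_{11}$ satisfies $|f|\le1$. By (10) and (11),

$$
f(\lambda)=\cos(r\arccos\lambda)+o(1)\quad\text{uniformly for }|\lambda|\le1-2M^{-1/4}.
$$

The excluded values of $k$ have measure $O(M^{-1/8})$. Hence $f(\sin k)-\cos(r(\frac\pi2-k))$ tends to zero in $L^2(-\pi/2,\pi/2)$. By (2) and Parseval's identity, this is the claim. ∎
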